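\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\tB}{\widetilde B}
\newcommand{\tb}{\widetilde b}
\newcommand{\hB}{\widehat B}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the finite-sample guarantee\\for generalized linear DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Lee and Aragam (2026) showed that, in a directed acyclic graphical model with generalized linear conditionals, every global minimizer of a concave penalized likelihood selects the order of a sparsest representation and estimates its coefficients at the parametric rate, up to logarithms. Their argument rests on an empirical process bound and a localization step. We prove the full theorem without either. Self-concordance of the cumulant function gives an explicit lower bound on the sample objective that holds on the whole parameter space. This bound needs only the value, gradient and Hessian of the loss at one point per order. A single application of Bernstein's inequality controls all three, for bounded, Poisson and Gaussian models together.
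\end{abstract}

\noindent\textbf{Keywords:} causal discovery; generalized linear models; self-concordance; finite-sample guarantees

\section{Introduction}

Smooth acyclicity constraints \citep{zheng2018} turn the search for a directed acyclic graph (DAG) into a continuous program over weighted adjacency matrices. A basic statistical question is what the solutions of such a program recover from a finite sample. \citet{dla2026} answer it for DAGs in which each node follows a canonical generalized linear model (GLM). Their main result, Theorem~2 of that paper, says that with high probability every global minimizer is close to a sparsest representation of the data distribution and shares a topological order with it.

Their proof, as laid out in their Section~4.2, compares the sample risk with the population risk throughout a neighborhood of each population target. An empirical process bound controls the difference over these neighborhoods and transfers the growth of the population risk to the sample. A localization argument then confines the minimizers to the neighborhoods, and the fitted objectives of different orders are compared. We give a proof that compares sample and population only at the targets themselves.

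\paragraph{Overview.}
In every model covered by the theorem, the cumulant function satisfies $|A'''|\le KA''$ for a constant $K$. It follows in one line that
\begin{equation}\label{eq:scalar}
A(y+u)-A(y)-A'(y)u\ \ge\ \frac{A''(y)\,u^2}{2+K|u|}\qquad\text{for all }y,u\in\R .
\end{equation}
Averaging \eqref{eq:scalar} over the observations bounds each column of the objective from below by an explicit function of the distance to its target. The bound holds at every distance. It therefore shows at once that minimizers exist, that they are near the targets, and that they improve very little on the targets. One comparison with a sparsest representation finishes the proof.

\paragraph{Contributions.}
\begin{enumerate}[label=(\alph*)]
\item We prove Theorem~2 of \citet{dla2026} with the same tuning, sample size, probability and rate. The proof has no supremum of likelihood increments, no growth bound for the population risk, and no local radius of validity. It quotes two textbook facts: the scalar Bernstein inequality and the size of a $1/4$-net of the sphere.
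\item The bounded and unbounded models share one argument. They are distinguished only in Lemma~\ref{lem:env}, which unpacks the assumptions.
\item The proof uses slightly weaker hypotheses and bounds the error in every column. It also shows that a smaller penalty removes the two extra logarithms from the rate in the unbounded case (Remark~\ref{rem:logs}).
\end{enumerate}

\paragraph{Notation.}
The data are $n\ge2$ independent copies of $X\in\R^p$, and $\En$ denotes the sample average. We write $\E[Z;\mathcal A]$ for $\E[Z\mathbf 1_{\mathcal A}]$. A matrix $B$ has columns $B_{\cdot j}$, Frobenius norm $\norm B_F$, and $\norm B_0$ nonzero entries. The largest absolute entry of $X$ is $\norm X_{\max}$. The \emph{model constants} are the function $A$ and the constants in (A1)--(A2) below. The letter $C$ denotes a number that depends only on the model constants and may change between occurrences.

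\subsection{Related work}

\paragraph{Penalized likelihood for DAGs.}
\citet{vdg2013} analyze the $\ell_0$ penalty in Gaussian DAGs, and \citet{aragam2015} use the saturation of a concave penalty to select a sparsest equivalent DAG. The quasi-MCP, a variant of the minimax concave penalty of \citet{zhang2010}, is used for differentiable structure learning by \citet{deng2024}. The theorem proved here is due to \citet{dla2026}, and we know of no other proof of it. We keep four of their devices: the Fisher norm, truncation at level $\log(np)$, the Lipschitz bound on the penalty, and the split into compatible and incompatible orders. None of their results is assumed.

\paragraph{Self-concordance.}
\citet{bach2010} introduced conditions of the form $|A'''|\le KA''$ to analyze logistic regression; see \citet{liu2024} for general exponential families. Inequality \eqref{eq:scalar} is, after rescaling, Lemma~8 of \citet{abeille2021}, and we include a proof. The closest work in method is that of \citet{ostrovskii2021} and \citet{kuchibhotla2018}, who control an $M$-estimator through its gradient and Hessian at one point. The latter also uses nets and treats many submodels at once; see \citet{barber2015} for related model selection results in logistic regression. Our contribution is to show that this approach, in the global form \eqref{eq:scalar}, gives the whole DAG theorem, including the nonconvex penalty and the choice among orders.

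\section{Model and assumptions}

\subsection{Model}
Let $q$ be a base measure on $\R$ with cumulant function $A(\eta)=\log\int e^{\eta x}q(dx)$. For a permutation $\pi$ of $\{1,\dots,p\}$, write $B\sim\pi$ if $B_{\pi(i),\pi(j)}=0$ whenever $i\ge j$. Call $B\in\R^{p\times p}$ a \emph{DAG matrix} if $B\sim\pi$ for some $\pi$. Each DAG matrix defines a law $\P(B)$ in which $X_j$, given its predecessors, has natural parameter $X^\top B_{\cdot j}$. The density of $\P(B)$ with respect to $q^{\otimes p}$ is $e^{-\ell(B;x)}$, where
\[
\ell(B;x)=\sum_{j=1}^p\bigl\{A(x^\top B_{\cdot j})-x_j\,x^\top B_{\cdot j}\bigr\}.
\]
We assume $X\sim\P(B^0)$ and set $\ell_n(B)=\En\,\ell(B;X)$ and $\ell(B)=\E\,\ell(B;X)$.

\subsection{Sparsity and equivalence classes}
The quasi-MCP is $\rho(z)=\lambda(|z|-z^2/(2\delta))$ for $|z|<\delta$ and $\rho(z)=\lambda\delta/2$ otherwise. It is $\lambda$-Lipschitz and takes values in $[0,\lambda\delta/2]$. On vectors and matrices it is summed over entries. The estimator solves
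\begin{equation}\label{eq:program}
\min_B\ L_n(B):=\ell_n(B)+\rho(B)\qquad\text{subject to}\quad h(B)=0,
\end{equation}
where $h$ is any function that vanishes exactly on the DAG matrices, such as $\operatorname{tr}\exp(B\circ B)-p$.

Let $\cE$ be the set of DAG matrices with $\P(B)=\P(B^0)$, and let $\cE_{\min}$ be its members with the fewest nonzero entries. We may take $B^0\in\cE_{\min}$. Let $\cT$ and $\cT_{\min}$ be the sets of orders $\pi$ such that $B\sim\pi$ for some $B$ in $\cE$ and in $\cE_{\min}$, respectively. Orders in $\cT$ are called \emph{compatible}. Let $\tau$ be the infimum of the absolute values of the nonzero entries of matrices in $\cE$. An infimum or minimum over the empty set is $+\infty$.

\subsection{Targets over topological orders}
For each order $\pi$, let $\tB(\pi)$ minimize $\ell(B)$ over $B\sim\pi$. Put $S_j^\pi=\{\pi(1),\dots,\pi(j-1)\}$. Let $\tb_j^\pi$ be the restriction of column $\pi(j)$ of $\tB(\pi)$ to the rows $S_j^\pi$, and define
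\[
\widetilde\eta_j^\pi=X_{S_j^\pi}^\top\tb_j^\pi,\qquad
I_{\pi,j}=\E\bigl[A''(\widetilde\eta_j^\pi)X_{S_j^\pi}X_{S_j^\pi}^\top\bigr],\qquad
g_{\rm gap}=\min_{\pi\notin\cT}\bigl\{\ell(\tB(\pi))-\ell(B^0)\bigr\}.
\]
We assume the following, with alternative (a) in both conditions or alternative (b) in both.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Tails.}
\begin{enumerate}[label=(\alph*)]
\item $\norm X_{\max}\le C_{\max}$ almost surely.
\item $A(\eta)$ is $e^\eta$ or $\eta^2/2$, and for some $C_{\rm tail}\ge1$ and all $t\ge0$,
\[
\P\Bigl(\max\bigl\{\norm X_{\max},\ \max_{\pi,j}|A'(\widetilde\eta_j^\pi)|\bigr\}>t\Bigr)\le ep\,e^{-t/C_{\rm tail}}.
\]
\end{enumerate}
\item \emph{Curvature.} Every $\tB(\pi)$ exists. For some $\kappa>0$, all $\pi$ and all $j\ge2$, the matrix $I_{\pi,j}$ is finite with smallest eigenvalue at least $\kappa$, and:
\begin{enumerate}[label=(\alph*)]
\item $|\widetilde\eta_j^\pi|\le C_\eta$ almost surely, and $A''\ge\kappa$ on $[-C_\eta,C_\eta]$.
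\item $\E[(X_{S_j^\pi}^\top v)^2]\le\kappa^{-1}v^\top I_{\pi,j}v$ for all $v$.
\end{enumerate}
\end{enumerate}
These are conditions (A1)--(A2) of \citet{dla2026} with two requirements removed. They also bound the largest eigenvalue of the covariance of $X$, and in (A2)(a) they bound the linear predictor on a whole ball around $\tb_j^\pi$.

\section{Statistical guarantees}

\subsection{Main result}
Let $s=1$ in case (a) and $s=3$ in case (b), and put
\[
\eps=\sqrt{\log^s(np)/n},\qquad \lambda=c_\lambda\,\eps,\qquad \delta=c_\delta\,p^2\eps .
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A2) and fix $c_\lambda>0$. There is a constant $D$, depending only on $c_\lambda$ and the model constants, with the following property. Fix $c_\delta>2D/c_\lambda$ and $g_*>0$, and suppose that
\[
\tau\ge\delta,\qquad g_{\rm gap}\ge g_*,\qquad p^2\le c_0\sqrt{n/\log^{2s-1}n},
\]
where $c_0>0$ is small enough in terms of $c_\lambda$, $c_\delta$, $g_*$ and the model constants. Then, with probability at least $1-2/(pn)$, program \eqref{eq:program} has a global minimizer, and every global minimizer $\hB$ and every order $\hpi$ with $\hB\sim\hpi$ satisfy
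\[
\tB(\hpi)\in\cE_{\min},\qquad \max_j\norm{\hB_{\cdot j}-\tB(\hpi)_{\cdot j}}_2^2\le Dp\,\eps^2 .
\]
In particular,
\[
\hpi\in\cT_{\min},\qquad \min_{B^*\in\cE_{\min}}\frac1p\norm{\hB-B^*}_F^2\le D\,\frac{p\log^s(np)}{n}.
\]
\end{theorem}

The last display is the conclusion of Theorem~2 of \citet{dla2026}, who assume $\tau\ge2\delta$.

\subsection{Proof}
When a pair $(\pi,j)$ is fixed, we write $S=S_j^\pi$ and $\tb=\tb_j^\pi$. For $v\in\R^S$ we set
\[
\eta=X_S^\top\tb,\qquad r=A'(\eta)-X_{\pi(j)},\qquad w=A''(\eta),\qquad u_v=X_S^\top v,\qquad \norm v^2=\kappa^{-1}\E[wu_v^2].
\]
Thus $r$ is the residual and $\norm\cdot$ is the Fisher norm. When $j=1$, the only vector is $v=0$, and $\eta=0$. Condition (A2), which in case (a) implies $w\ge\kappa$, gives
\begin{equation}\label{eq:norm}
\norm v_1\le\sqrt p\,\norm v_2\le\sqrt p\,\norm v,\qquad \E[u_v^2]\le\norm v^2 .
\end{equation}
The first lemma puts the two cases in a common form.

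\begin{lemma}[Envelope]\label{lem:env}
There are a number $K\ge2$, depending only on the model constants, and a random variable $U=U(X)\ge1$ with the following properties. Let $M=K$ in case (a) and $M=K\log(np)$ in case (b). Then for all $\pi,j,v$:
\begin{enumerate}[label=(\roman*)]
\item $|A'''|\le KA''$ on $\R$;
\item almost surely, $\max\{\norm X_{\max},|A'(\eta)|,w\}\le U$ and $\max\{|A(\eta)|,w\eta^2\}\le U^2$;
\item $\E[U^3;U>M]\le(np)^{-2}$;
\item $\E[ru_v]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), a node without parents has law $e^{-A(0)}q$, so $q$ is supported in $[-C_{\max},C_{\max}]$. Hence $A$ is smooth on $\R$, and $A''$ and $A'''$ are the second and third central moments of a law on that interval. This gives $|A'''|\le2C_{\max}A''$. Since $|\eta|\le C_\eta$, (i)--(iii) hold with $U\equiv K$ large enough.

In case (b), $A'''$ equals $A''$ or $0$, which gives (i). Take $U=\max\{1,\norm X_{\max},\max_{\pi,j}|A'(\widetilde\eta_j^\pi)|\}$. Then (ii) holds by inspection, using $\eta^2\le e^{|\eta|}$ when $A(\eta)=e^\eta$. With $\theta=1/(4C_{\rm tail})$, integrating the tail bound gives $\E e^{2\theta U}\le Cp$. Therefore
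\[
\E[U^3;U>M]\le Ce^{-\theta M}\,\E e^{2\theta U}\le Cp\,(np)^{-\theta K},
\]
which gives (iii) for large $K$.

Finally, $t\mapsto\E[A(\eta+tu_v)-X_{\pi(j)}(\eta+tu_v)]$ is minimized at $t=0$, and (iv) is the first-order condition. Differentiation under the expectation is justified by boundedness in case (a). In case (b) the derivative of the integrand is at most $2\norm v_1U^2e^{|t|\norm v_1U}$ in absolute value, which is integrable for $|t|\norm v_1\le\theta$.
\end{proof}

Note that $M\ge1$ and $M\sqrt{\log(np)/n}=K\eps$. The sample size condition will be used only through
\[
\omega:=Mp^2\eps=Kp^2\sqrt{\log^{2s-1}(np)/n}.
\]
For $c_0\le1/3$ the condition forces $p\le n$, so $\log(np)\le2\log n$ and $\omega\le6Kc_0$. We may thus make $\omega$ as small as we need by the choice of $c_0$, and we assume $\omega\le1$. The next lemma contains all the concentration in the proof.

\begin{lemma}[Gradient, Hessian and value at the targets]\label{lem:conc}
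There is a number $C_1$, depending only on the model constants, such that the following holds for small $\omega$. With probability at least $1-2/(pn)$, every observation has $U\le M$ and, for all $\pi,j,v$,
\begin{equation}\label{eq:event}
|\En[ru_v]|\le C_1\sqrt p\,\eps\norm v,\qquad
\En[wu_v^2]\ge\frac\kappa2\norm v^2,\qquad
|\ell_n(\tB(\pi))-\ell(\tB(\pi))|\le C_1\omega .
\end{equation}
\end{lemma}

\begin{proof}
We use two facts from \citet[Theorem~2.8.4 and Corollary~4.2.13]{vershynin2018}. First, if $|Z|\le H$ and $\E Z^2\le\sigma^2$, then Bernstein's inequality gives, for each $z>0$,
\[
|\En Z-\E Z|\le\sigma\sqrt{2z/n}+2Hz/n\qquad\text{with probability at least }1-2e^{-z}.
\]
Second, the unit sphere of a $d$-dimensional Euclidean space contains a $1/4$-net with at most $9^d$ points.

For each $(\pi,j)$, fix such a net of the sphere $\norm v=1$, and list the functions
\begin{equation}\label{eq:list}
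ru_v,\qquad \frac{wu_v^2}{M\sqrt p},\qquad \frac{A(\eta)-X_{\pi(j)}\eta}{M}\qquad(v\text{ in the net}).
\end{equation}
There are $p\cdot p!\le p^p$ pairs, so the whole list has at most $3(9p)^p$ members.

Lemma~\ref{lem:env} and \eqref{eq:norm} give $|r|\le2U$ and $|u_v|\le\sqrt p\,U\norm v$ for every $v$. Also $\eta=u_{\tb}$, where $\norm{\tb}^2=\kappa^{-1}\E[w\eta^2]\le\kappa^{-1}\E U^2\le2M^2/\kappa$. On $\{U\le M\}$, the three functions in \eqref{eq:list} are bounded in absolute value by $2M|u_v|$, $M|u_v|$ and $M+|\eta|$, respectively. Using \eqref{eq:norm} for the second moments, we see that every listed function $f$ satisfies
\[
|f|\le C\sqrt p\,U^3,\qquad \E[f^2;U\le M]\le CM^2 .
\]

Apply Bernstein's inequality to each $f\mathbf 1_{\{U\le M\}}$ with $z=8p\log(np)$. The total failure probability is at most $6(9p)^p(np)^{-8p}\le1/(np)$. By Lemma~\ref{lem:env}(iii), all observations have $U\le M$ except with probability at most $1/(np)$, and truncation changes $\E f$ by at most $C\sqrt p\,(np)^{-2}$. So, with probability at least $1-2/(np)$, every listed $f$ satisfies
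\[
|\En f-\E f|\le C\sqrt p\,\Bigl(M\sqrt{\frac{\log(np)}n}+\frac{pM^3\log(np)}n+\frac1{(np)^2}\Bigr)\le C\sqrt p\,\eps,
\]
because the three terms in parentheses are at most $K\eps$, $K^2\omega\eps$ and $\eps$.

Moving a unit vector to the nearest net point changes a linear or quadratic form by at most half of its largest absolute value on the sphere. That value is therefore at most twice the largest absolute value on the net. Since $\E[ru_v]=0$ and $\E[wu_v^2]=\kappa\norm v^2$, we obtain, for all $v$,
\[
|\En[ru_v]|\le C\sqrt p\,\eps\norm v,\qquad
\bigl|\En[wu_v^2]-\kappa\norm v^2\bigr|\le CMp\,\eps\norm v^2\le C\omega\norm v^2 .
\]
For small $\omega$, these give the first two bounds in \eqref{eq:event}. Summing the last function in \eqref{eq:list} over $j$ gives the third, since $p\cdot M\sqrt p\,\eps\le\omega$.
\end{proof}

The rest of the proof is deterministic. Define $\gamma$, $R$ and the constant $D$ by
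\[
\gamma=(C_1+c_\lambda)\sqrt p\,\eps,\qquad R=6\gamma/\kappa,\qquad Dp\,\eps^2=\max\{\gamma R,R^2\}.
\]

\begin{lemma}[Minimizers within one order]\label{lem:order}
Let $\omega$ be small. On the event of Lemma~\ref{lem:conc}, for every $\pi$, the minimum of $L_n$ over $B\sim\pi$ is attained, and every minimizer $B$ satisfies
\[
\max_j\norm{B_{\cdot j}-\tB(\pi)_{\cdot j}}_2^2\le Dp\,\eps^2,\qquad L_n(B)\ge L_n(\tB(\pi))-Dp^2\eps^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:env}(i), $\log A''$ is $K$-Lipschitz. For $0\le t<1$ this gives $A''(y+tu)\ge A''(y)e^{-tK|u|}\ge A''(y)(1-t)^{K|u|}$. Hence
\[
u^2\int_0^1(1-t)A''(y+tu)\,dt\ \ge\ A''(y)\,u^2\int_0^1(1-t)^{1+K|u|}\,dt=\frac{A''(y)\,u^2}{2+K|u|},
\]
which is \eqref{eq:scalar} by Taylor's formula.

The minimization over $B\sim\pi$ separates over columns. Replacing the column $\tb$ by $\tb+v$ changes $L_n$ by
\[
F(v)=\En[ru_v]+\En\bigl[A(\eta+u_v)-A(\eta)-A'(\eta)u_v\bigr]+\rho(\tb+v)-\rho(\tb).
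\]
The penalty changes by at most $\lambda\sqrt p\,\norm v$, and $|u_v|\le M\sqrt p\,\norm v$ at every observation. Thus \eqref{eq:scalar} and \eqref{eq:event} give
\begin{equation}\label{eq:minorant}
F(v)\ \ge\ \norm v\Bigl(\frac{\kappa\norm v}{4+2KM\sqrt p\,\norm v}-\gamma\Bigr)\qquad\text{for all }v .
\end{equation}
For small $\omega$ we have $2KM\sqrt p\,R\le12K(C_1+c_\lambda)\omega/\kappa\le1$. The factor in parentheses increases with $\norm v$, and at $\norm v=R$ it is at least $\kappa R/5-\gamma=\gamma/5$. So $F(v)\ge\gamma\norm v/5$ whenever $\norm v\ge R$. As $F$ is continuous and $F(0)=0$, its minimum is attained, and only at points with $\norm v_2\le\norm v<R$. At such points \eqref{eq:minorant} gives $F(v)\ge-\gamma R$. Summing this last bound over the $p$ columns completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a DAG matrix $B$, the difference $\ell(B)-\ell(B^0)$ is the Kullback--Leibler divergence $\mathrm{KL}(\P(B^0)\,\Vert\,\P(B))$. If $\pi\in\cT$, its minimum over $B\sim\pi$ is zero, so $\tB(\pi)\in\cE$. Equal laws have almost surely equal densities. Hence, almost surely,
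\begin{equation}\label{eq:tie}
\ell_n(\tB(\pi))=\ell_n(B^0)\qquad\text{for all }\pi\in\cT .
\end{equation}
We work on the event where \eqref{eq:tie} and the conclusions of Lemma~\ref{lem:conc} hold. Applying \eqref{eq:event} to any $\pi\in\cT$ gives $|\ell_n(B^0)-\ell(B^0)|\le C_1\omega$.

There are finitely many orders, so a global minimizer exists by Lemma~\ref{lem:order}. Let $\hB\sim\hpi$ be any global minimizer, and write $\tB=\tB(\hpi)$. Since $\hB$ also minimizes $L_n$ within the order $\hpi$, Lemma~\ref{lem:order} gives the stated bound on the columns of $\hB-\tB$. Together with $L_n(\hB)\le L_n(B^0)$, it also gives
\begin{equation}\label{eq:basic}
L_n(\tB)-L_n(B^0)\le Dp^2\eps^2 .
\end{equation}
It remains to show that $\tB\in\cE_{\min}$.

If $\hpi\notin\cT$, the left side of \eqref{eq:basic} is at least $g_*-2C_1\omega-p^2\lambda\delta/2$. Then $g_*\le2C_1\omega+(D+c_\lambda c_\delta)\omega^2$, which is false for small $\omega$.

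So $\hpi\in\cT$ and $\tB\in\cE$. Because $\tau\ge\delta$, each nonzero entry of $\tB$ or $B^0$ has penalty exactly $\lambda\delta/2$. By \eqref{eq:tie}, inequality \eqref{eq:basic} becomes
\[
\norm{\tB}_0-\norm{B^0}_0\le\frac{2Dp^2\eps^2}{\lambda\delta}=\frac{2D}{c_\lambda c_\delta}<1 .
\]
The left side is an integer and $B^0\in\cE_{\min}$, so $\tB\in\cE_{\min}$.
\end{proof}

\begin{remark}[The extra logarithms]\label{rem:logs}
In case (b), Theorem~\ref{thm:main} also holds with $\eps_1=\sqrt{\log(np)/n}$ in place of $\eps$ in $\lambda$, $\delta$ and the error bounds, under the same sample size condition. Indeed, if $\pi\in\cT$, then $\tB(\pi)\in\cE$, so $r$ has mean zero and variance $w$ given $X_S$. Thus $\E[(ru_v)^2]=\kappa$ on the net. For these functions, use $\sigma^2=\kappa$ and $H=2\sqrt p\,M^2$ in the proof of Lemma~\ref{lem:conc}. Since $pM^2\eps_1\le K\omega$, the deviation is at most
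\[
C\sqrt p\,\bigl(\eps_1+pM^2\eps_1^2+(np)^{-2}\bigr)\le C\sqrt p\,\eps_1 .
\]
Small $c_0$ forces $n\ge3$, so $\eps_1\le\eps$. Lemma~\ref{lem:order} then holds with $\eps_1$ for compatible orders and with $\eps$ for the others. Incompatible orders are excluded as before, and the remaining steps involve only a compatible order.
\end{remark}

\section{Discussion}
The finite-sample theorem for generalized linear DAGs follows from the global bound \eqref{eq:minorant} and the concentration of the finite list \eqref{eq:list}. Misspecified orders need no separate estimation theory, because the first-order condition $\E[ru_v]=0$ holds whether or not the working model is correct. The proof uses only that the penalty is $\lambda$-Lipschitz, takes values in $[0,\lambda\delta/2]$, vanishes at zero, and equals $\lambda\delta/2$ for $|z|\ge\delta$, so it covers any other penalty with these properties. Like the original theorem, the result concerns global minimizers and does not say whether a given solver finds one.

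\begin{thebibliography}{99}

\bibitem[Abeille et~al.(2021)]{abeille2021}
M.~Abeille, L.~Faury, and C.~Calauz\`enes.
Instance-wise minimax-optimal algorithms for logistic bandits.
In \emph{AISTATS}, 2021. arXiv:2010.12642.

\bibitem[Aragam and Zhou(2015)]{aragam2015}
B.~Aragam and Q.~Zhou.
Concave penalized estimation of sparse Gaussian Bayesian networks.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Bach(2010)]{bach2010}
F.~Bach.
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4, 2010.

\bibitem[Barber and Drton(2015)]{barber2015}
R.~F. Barber and M.~Drton.
High-dimensional Ising model selection with Bayesian information criteria.
\emph{Electronic Journal of Statistics}, 9, 2015.

\bibitem[Deng et~al.(2024)]{deng2024}
C.~Deng, K.~Bello, P.~Ravikumar, and B.~Aragam.
Markov equivalence and consistency in differentiable structure learning.
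In \emph{NeurIPS}, 2024. arXiv:2410.06163.

\bibitem[Deng et~al.(2026)]{dla2026}
C.~Deng, I.~Lee, and B.~Aragam.
Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization.
arXiv:2611.11667, 2026.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
A.~K. Kuchibhotla.
Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172, 2018.

\bibitem[Liu et~al.(2024)]{liu2024}
S.~Liu, A.~Ayoub, F.~Sentenac, X.~Tan, and C.~Szepesv\'ari.
Almost free: Self-concordance in natural exponential families and an application to bandits.
arXiv:2410.01112, 2024.

\bibitem[Ostrovskii and Bach(2021)]{ostrovskii2021}
D.~M. Ostrovskii and F.~Bach.
Finite-sample analysis of M-estimators using self-concordance.
\emph{Electronic Journal of Statistics}, 15, 2021.

\bibitem[van~de Geer and B\"uhlmann(2013)]{vdg2013}
S.~van~de Geer and P.~B\"uhlmann.
$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs.
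\emph{Annals of Statistics}, 41, 2013.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, first edition, 2018.

\bibitem[Zhang(2010)]{zhang2010}
C.-H. Zhang.
Nearly unbiased variable selection under minimax concave penalty.
\emph{Annals of Statistics}, 38, 2010.

\bibitem[Zheng et~al.(2018)]{zheng2018}
X.~Zheng, B.~Aragam, P.~Ravikumar, and E.~P. Xing.
DAGs with NO TEARS: Continuous optimization for structure learning.
In \emph{NeurIPS}, 2018.

\end{thebibliography}

\end{document}
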